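# Optimality of the Half Split in Cross-Validation for General Learning Rules and Every Resampling Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of $n$ observations should a random cross validation (CV) estimator use for training? Afendras and Markatou found that $n/2$ is the best size among those not below $n/2$, for the sample mean with a smooth $q$-class loss and for linear regression. Their criterion approximates the variance of a single test set error. We minimize the true variance of the CV estimator with $J$ splits. For any learning rule whose normalized variance has a nondegenerate limit, we find the optimal training fraction for each $J$, and a necessary and sufficient condition for it to be $1/2$. The condition holds, for all $J$, for every empirical risk minimizer over a Donsker class with a square integrable envelope, unless all optimal losses are constant. Smoothness, convexity, stability and uniqueness of the optimum are not needed. The same conclusion holds for the whole $q$-class and for classification via logistic regression. For the $q$-class we also give conditions under which $\lceil n/2\rceil$ is the exact minimizer of the single-split variance. Examples show that the main hypotheses cannot be dropped.

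## 1 Introduction

The generalization error of a learning rule is commonly estimated by splitting the data at random into a training set and a test set, and averaging the test errors over $J$ splits. The user must choose the training size $m$ and the resampling size $J$. Both choices affect the precision of the estimate.

Afendras and Markatou (2015), henceforth AM, choose $m\ge n/2$ by minimizing the variance $\mathsf V$ of one test set error. For the sample mean and a smooth loss, they replace $\mathsf V$ by a truncated expansion $A/m+B/(n-m)$. Their Theorem 2 gives the minimizer of this expansion: it is $\lceil n/2\rceil$ if $A\le B$, and about $n\sqrt A/(\sqrt A+\sqrt B)$ otherwise. They deduce that the half split is optimal in the $q$-class of Efron (1986) when the generator has five derivatives. They reach the same answer for linear regression and, numerically, for logistic classification.

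The variance of the CV estimator also involves the covariance $\mathsf C$ between two splits. In AM's expansions $\mathsf C$ is constant in $m$ to first order. For general rules this fails, and it already fails for nonsmooth members of the $q$-class. We show that the limit of $n\mathsf C$, whenever it exists, is a power series in $m/n$ with nonnegative coefficients. This leads to the following results.

1. Theorem 2 extends AM's theorem to the true variance, to every $J$, and to every rule for which the limiting variances exist and are nondegenerate. The first branch of their formula holds for all $J$. The second must be replaced by one that depends on $J$.
2. Theorem 3 proves that the half split is asymptotically optimal for empirical risk minimization (ERM) over Donsker classes, uniformly in $J$, in both variance and mean squared error.
3. Theorem 4 removes all smoothness from the $q$-class result and gives conditions for exact optimality. Proposition 2 treats logistic classification.

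Section 2 reviews earlier work and fixes notation. Section 3 gives finite-sample results for arbitrary rules, and Section 4 solves the optimization problem. Section 5 contains examples and Section 6 recommendations. The longer proofs are in the Appendix.

## 2 Relevant work and notation

Burman (1989), Nadeau and Bengio (2003) and Arlot and Lerasle (2016) study how the variance of CV depends on the splitting scheme. Austern and Zhou (2020) and Bayle et al. (2020) obtain limiting variances under stability conditions, which exclude rules that keep switching between equally good predictors. Majority vote with fair labels is such a rule. Nachum, Urbanke and Weinberger (2025, 2026) show that it favors few folds in $k$-fold CV.

The closest general work is that of O'Connell and Speiser (2026). They derive an exact variance identity from the Hoeffding decomposition and compare designs at a common training size. Their first-order formulas assume that the higher Hoeffding components are negligible, which is the case of constant $\Gamma$ below. Pintelas (2027) gives a related expansion for $k$-fold CV. Our Proposition 1 is an instance of the same classical decomposition (Hoeffding 1948), applied to the U-statistic form of CV (Fuchs et al. 2013). What is new is the resulting comparison of training sizes, with all components retained.

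Our treatment of ERM uses several known ideas. Hanneke and Xu (2025) prove that its excess risk is $o(m^{-1/2})$ for VC classes. The minimum of a Gaussian process over the optimal set appears in Shapiro (1991), and uniqueness of the Gaussian minimizer in Kim and Pollard (1990). Hirano and Wright (2017) condition the Gaussian limit of a split sample on that of the full sample.

Let $Z_1,Z_2,\dots$ be independent with law $P$ on a countably generated measurable space. Write $P_m$ for the empirical measure and $\mathbb G_m=\sqrt m(P_m-P)$. Let $\mathcal H$ be the space of centered functions in $L^2(P)$.

A *rule* is a sequence of jointly measurable losses $\hat f_m(z)=L(Z_1,\dots,Z_m;z)$, symmetric in the training data, with $\mathbb E\hat f_m(Z_{m+1})^2<\infty$. Put
$$r_m=P\hat f_m,\qquad e_m=\hat f_m-r_m\in\mathcal H,\qquad \alpha_m=m\operatorname{Var}(r_m),\qquad \beta_m=\mathbb E\|e_m\|^2 .$$
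The generalization error at sample size $n$ is $\mathbb Er_n$.

For $S\subset\{1,\dots,n\}$ of size $m$, let $\hat\mu_S=(n-m)^{-1}\sum_{i\notin S}L(Z_S;Z_i)$. Conditioning on $Z_S$ gives
$$\mathsf V(m,n):=\operatorname{Var}(\hat\mu_S)=\frac{\alpha_m}{m}+\frac{\beta_m}{n-m}.\tag{1}$$
The random CV estimator $\hat\mu_{{\rm CV},J}$ averages $\hat\mu_S$ over $J$ independent, uniformly drawn sets. For $J=\infty$ it averages over all sets. If $\mathsf C(m,n)$ is the covariance for two independently drawn sets, the estimator has variance
$$\mathsf V_J(m,n)=\tfrac1J\,\mathsf V(m,n)+\big(1-\tfrac1J\big)\mathsf C(m,n).\tag{2}$$
As in AM, every minimum over $m$ is taken over $n/2\le m\le n-1$. We write $m_J^{\rm opt}$ for any minimizer of (2). AM's criterion is the case $J=1$.

## 3 The variance for an arbitrary resampling size $J$

A rule can behave quite differently at two training sizes. We therefore first hold $m$ fixed and vary $n$.

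**Proposition 1.** *There are numbers $c_{m,j}\ge0$, not depending on $n$, such that for all $n>m$*
$$n\mathsf C(m,n)=\sum_{j=1}^{m+1}c_{m,j}\,\pi_j(m,n),\qquad \pi_j(m,n)=\prod_{i=1}^{j-1}\frac{m+1-i}{n-i}.\tag{3}$$
*In particular, $n\mathsf C(m,n)$ is nonincreasing in $n$. Any average of $\hat\mu_S$ over sets of size $m$, chosen independently of the data, has variance at least $\mathsf C(m,n)$.*

*Proof.* Two random splits are independent given the data, so $\mathsf C=\operatorname{Var}(\hat\mu_{{\rm CV},\infty})$. This estimator is a U-statistic of degree $m+1$, whose kernel is the leave-one-out estimate on $m+1$ points. By Hoeffding's formula its variance is
$$\sum_{j=1}^{m+1}\binom{m+1}{j}^2\binom nj^{-1}\delta_{m,j},$$
where $\delta_{m,j}\ge0$ is the variance of the kernel's component of order $j$. This is (3) with $c_{m,j}=(m+1)\binom{m+1}{j}\delta_{m,j}$. Finally, the conditional expectation of any of the stated averages, given the unordered sample, is $\hat\mu_{{\rm CV},\infty}$. ∎

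**Theorem 1.** *Consider any rule and any $J\le\infty$.*

*(a) If $J=\infty$ or $\alpha_m\le\beta_m$, then $n\mathsf V_J(m,n)\ge 2m\mathsf V_J(m,2m)$ for $m<n\le2m$.*

*(b) Suppose the hypothesis of (a) holds for all large $m$, and that $n^{1+\varepsilon}\mathsf V_J(n/2,n)\to\infty$ along even $n$ for every $\varepsilon>0$. Then, along even $n$,*
$$\limsup_{n\to\infty}\frac{\min_m\mathsf V_J(m,n)}{\mathsf V_J(n/2,n)}=1 .$$

*Proof.* (a) Put $t=m/n\ge1/2$. By (1),
$$n\mathsf V(m,n)-2m\mathsf V(m,2m)=(2t-1)\Big(\frac{\beta_m}{1-t}-\frac{\alpha_m}{t}\Big),$$
which is nonnegative if $\alpha_m\le\beta_m$. Combine this with (2) and Proposition 1.

(b) Let $U(n)=n\mathsf V_J(n/2,n)$, and suppose the ratio is at most $\lambda\in(0,1)$ for all even $n\ge n_0$. For such $n$, the even number $n'=2m_J^{\rm opt}$ lies in $(n,2n)$, and (a) gives $U(n')\le\lambda U(n)$. Iterating produces $n_k\to\infty$ with $n_k\le2^kn_0$ and $U(n_k)\le\lambda^kU(n_0)$. Then $n_k^\varepsilon U(n_k)$ is bounded for $\varepsilon=\log_2(1/\lambda)$, a contradiction. ∎

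Under these conditions, no way of choosing $m$ beats the half split by a fixed factor at all large sample sizes.

## 4 The optimal training set size

### 4.1 General learning rules

To compare training sizes at every large $n$, we ask only that the limiting variances exist.

**Definition 1.** A rule is *regular* if $\alpha_m\to\alpha<\infty$, $\beta_m\to\beta<\infty$, and, for each $t\in(1/2,1)$, $n\mathsf C(m,n)$ converges as $m\to\infty$ with $n=\lceil m/t\rceil$.

In the setting of AM's Theorem 2, $\alpha$ and $\beta$ are the limits of their $A$ and $B$.

**Theorem 2.** *Consider a regular rule with $\beta>0$. Then $c_j=\lim_m c_{m,j}$ exists for every $j$, and $\Gamma(t)=\sum_{j\ge1}c_jt^{j-1}$ is finite on $(0,1)$. Define*
$$v_J(t)=\frac1J\Big(\frac\alpha t+\frac\beta{1-t}\Big)+\Big(1-\frac1J\Big)\Gamma(t).$$

*(a) We have $n\mathsf V_J(m,n)-v_J(m/n)\to0$, uniformly in $J\le\infty$ and in $m/n$ on compact subsets of $(0,1)$. Moreover,*
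$$\sup_{J\le\infty}\Big|\min_m n\mathsf V_J(m,n)-\min_{1/2\le t<1}v_J(t)\Big|\to0 .$$

*(b) For finite $J$, $v_J$ has a unique minimizer $t_J$ on $[1/2,1)$, and $m_J^{\rm opt}/n\to t_J$. These minimizers satisfy*
$$\max\Big\{\frac12,\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt\beta}\Big\}=t_1\ge t_2\ge\cdots\ge\frac12,$$
*and*
$$t_J=\tfrac12\iff 4(\alpha-\beta)\le (J-1)\,\Gamma'(\tfrac12).\tag{4}$$
*In particular, $t_J=1/2$ for all finite $J$ if and only if $\alpha\le\beta$.*

*(c) The value $t=1/2$ always minimizes $v_\infty$ on $[1/2,1)$. If $\Gamma$ is not constant, then $m_\infty^{\rm opt}/n\to1/2$.*

*Proof.* Since $\mathsf C\le\mathsf V$, we have $c_{m,j}\pi_j(m,2m)\le2\alpha_m+2\beta_m$. Also $\pi_j(m,2m)\to2^{1-j}$. Hence each $c_{m,j}$ is bounded in $m$.

Take a subsequence along which $c_{m,j}\to c_j$ for all $j$, and let $m/n\to t\in(0,1)$. Then $\pi_j(m,n)\to t^{j-1}$. With $n'=\lceil(m+n)/2\rceil$ we have $\pi_j(m,n)\le(n'/n)^{j-1}\pi_j(m,n')$, so
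$$\sum_{j>k}c_{m,j}\pi_j(m,n)\le(n'/n)^k\,n'\mathsf V(m,n').$$
Here $n'/n\to(1+t)/2<1$, and $n'\mathsf V(m,n')$ is bounded. Therefore $n\mathsf C(m,n)\to\sum_jc_jt^{j-1}<\infty$.

Regularity determines this power series on $(1/2,1)$, so its coefficients do not depend on the subsequence. Thus $c_{m,j}\to c_j$, and $n\mathsf C(m,n)\to\Gamma(t)$ whenever $m/n\to t$. With (1) and (2), this proves the first claim in (a).

It remains to control fractions near 1. Fix $\tau\in(t_1,1)$, with $t_1$ given by the formula in (b). For large $m$, the function $\alpha_m/s+\beta_m/(1-s)$ increases on $[\tau,1)$. If $m\ge\tau n$, then $n\le n''=\lceil m/\tau\rceil$, and Proposition 1 gives $n\mathsf C(m,n)\ge n''\mathsf C(m,n'')\to\Gamma(\tau)$. Consequently
$$n\mathsf V_J(m,n)\ge v_J(\tau)-o(1)\quad\text{uniformly in }J\text{ and in }\tau n\le m<n.\tag{5}$$
Since $v_J$ is nondecreasing on $[t_1,1)$, this completes (a).

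The function $\Gamma$ is nondecreasing and convex. For finite $J$, $v_J$ is therefore strictly convex, and strictly increasing on $[t_1,1)$. Its minimizer is unique, and (a) and (5) give $m_J^{\rm opt}/n\to t_J$. The expression
$$Jv_J'(t)=-\frac{\alpha}{t^2}+\frac{\beta}{(1-t)^2}+(J-1)\Gamma'(t)$$
is nondecreasing in $J$, which orders the $t_J$. Its sign at $1/2$ gives (4). For (c), a nonconstant $\Gamma$ is strictly increasing, and the same argument applies. ∎

**Remark 1.** By Proposition 1 and Theorem 2, every data-independent scheme with a common training size $m\ge n/2$ has variance at least $(\Gamma(1/2)-o(1))/n$. This includes $k$-fold and leave-one-out CV. Random half splits attain the bound when $J\to\infty$, at any rate. If $\Gamma$ is not constant, (5) shows that leave-one-out is strictly worse at first order.

### 4.2 The case of empirical risk minimization

Fix an orthonormal basis $(u_i)$ of $\mathcal H$ consisting of bounded functions. Let $\xi=(\xi_i)$ be independent standard normal variables, and set $G(v)=\sum_i\langle v,u_i\rangle\xi_i$. Write $H_\nu(\xi)$ for the orthonormal Hermite polynomials, indexed by finitely supported multi-indices $\nu$ of degree $|\nu|=\sum_i\nu_i$.

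**Assumption.** The class of losses $\mathcal F$ is pointwise measurable and $P$-Donsker, with an envelope $F\in L^2(P)$. The rule satisfies $\hat f_m\in\mathcal F$ and
$$P_m\hat f_m\le\inf_{f\in\mathcal F}P_mf+\eta_m,\qquad \eta_m\ge0,\quad m\,\mathbb E\eta_m^2\to0 .$$

The assumption covers 0/1 loss over a pointwise measurable VC class, for every $P$. It also covers square integrable losses that are Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant. Least squares, quantile regression and $k$-means over bounded parameter sets are examples, under four moments. The model may be misspecified, and ties may be broken in any symmetric way.

Let $R^*=\inf_{\mathcal F}Pf$. The set $K\subset\mathcal H$ of *centered optimal losses* consists of all $L^2$ limits of sequences $f_l-Pf_l$ with $f_l\in\mathcal F$ and $Pf_l\to R^*$. It is nonempty and compact, and $G$ has a continuous version on it (Appendix B). Put
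$$h=\min_{v\in K}G(v),\qquad w_j=\sum_{|\nu|=j}\big(\mathbb E[hH_\nu(\xi)]\big)^2 .$$

**Theorem 3.** *Suppose the Assumption holds and $K\ne\{0\}$. Then the rule is regular, with*
$$\alpha=0,\qquad\beta=\sum_{j\ge1}jw_j>0,\qquad\Gamma(t)=\sum_{j\ge1}j^2w_jt^{j-1}.\tag{6}$$
*The function $\Gamma$ is constant if and only if $K$ is a single point. Furthermore,*
$$\sup_{1\le J\le\infty}\frac{\mathsf V_J(\lceil n/2\rceil,n)}{\min_m\mathsf V_J(m,n)}\longrightarrow1.\tag{7}$$
*We have $m_J^{\rm opt}/n\to1/2$ for every finite $J$, and also for $J=\infty$ if $K$ has more than one point. Relation (7) remains true when the variance is replaced by the mean squared error about $\mathbb Er_n$ or about $r_n$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The limiting correlation between two half splits is
$$\frac{\Gamma(1/2)}{2\beta}=\frac{\sum_j j^22^{-j}w_j}{\sum_j jw_j}\le\frac12 .$$
The value $1/2$, which AM use to choose $J$, is thus an upper bound. It is attained when the optimum is unique.

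### 4.3 The case of the sample mean

Let $q$ be concave on an interval containing the values of $X$, and let $q'$ be any finite choice of supergradient. The $q$-class loss is
$${}^qL(\theta,x)=q(\theta)+q'(\theta)(x-\theta)-q(x),$$
and the rule is $\hat f_m={}^qL(\bar X_m,\cdot)$. Write $\mu=\mathbb EX$ and $\sigma^2=\operatorname{Var}X$.

**Theorem 4.** *Assume $0<\sigma^2<\infty$ and $\mathbb E[{}^qL(X_1,X_2)^2]<\infty$. Exclude the case where $q$ is differentiable at $\mu$ and ${}^qL(\mu,X)$ is almost surely constant.*

*(a) All conclusions of Theorem 3 hold, with $K=\{v_-,v_+\}$ and*
$$v_\pm(x)=q'(\mu\pm)(x-\mu)-q(x)+\mathbb Eq(X).$$

*(b) Suppose also that $|q'(\theta)|\le M(1+|\theta|)^{p-1}$ and $\mathbb E|X|^{2p}<\infty$, for some $M$ and some $p\ge2$. Assume that either $q'''(\mu)$ exists or $X$ satisfies Cramér's condition $\limsup_{|s|\to\infty}|\mathbb Ee^{isX}|<1$. Then, for all large $n$, $\mathsf V(m,n)$ is strictly increasing on $n/2\le m\le n-1$. Hence $m_1^{\rm opt}=\lceil n/2\rceil$ exactly.*

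*Proof.* See Appendix B. ∎

Cramér's condition holds whenever $X$ has a density. For such data, exact optimality needs no smoothness of $q$.

### 4.4 Logistic regression with 0/1 loss

This rule minimizes one loss and is evaluated by another, so Theorem 3 does not apply. Let $Z=(x,y)$ with $\mathbb P(y=1\mid x)=\Lambda(x^T\theta_0)$, where $\Lambda(s)=1/(1+e^{-s})$. Let $\hat\theta_m$ be the maximum likelihood estimator, or $0$ if there is no unique maximizer. The rule predicts $\mathbf 1\{x^T\hat\theta_m\ge0\}$.

**Proposition 2.** *If $\mathbb E\|x\|^2<\infty$ and $\mathbb Exx^T$ is nonsingular, this rule is regular with $\alpha=0$ and $\beta=R^*(1-R^*)>0$, where $R^*$ is the Bayes risk. Consequently*
$$\sup_{J\le\infty}n\big\{\mathsf V_J(\lceil n/2\rceil,n)-\min_m\mathsf V_J(m,n)\big\}\to0,$$
*and $m_J^{\rm opt}/n\to1/2$ for every finite $J$.*

*Proof.* See Appendix B. ∎

No margin condition is needed. The covariates may even put mass on the decision boundary, the situation studied by Laber and Murphy (2011).

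## 5 Examples

For standard normal variables $\zeta,\zeta'$ with correlation $t$, put
$$w(t)=\operatorname{Cov}(|\zeta|,|\zeta'|)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t-1\big).$$
By Mehler's formula, the coefficient of $t^j$ in $w$ is the variance of the degree $j$ Hermite component of $|\zeta|$.

**Example 1 (the optimum can depend on $J$).** Use the sample mean with $X\sim N(0,1)$ and the loss $(x-\theta)^2+\lambda|\theta|$. Lemma 1 in Appendix A applies with $a=\lambda(|\zeta|-\mathbb E|\zeta|)$, $\zeta=G(x)$ and $\Psi=x^2-1$. It gives
$$\alpha=\lambda^2(1-2/\pi),\qquad\beta=2,\qquad\Gamma(t)=2+\lambda^2w(t)/t .$$
For $\lambda=10$, a single split should use the fraction $t_1\approx0.81$. However, $\Gamma'(1/2)\approx0.341\lambda^2$ and $4\alpha\approx1.454\lambda^2$. By (4), $t_J=1/2$ for every $\lambda$ once $J\ge6$.

**Example 2 (majority vote).** Let $X=\pm1$ with equal probabilities, $q(\theta)=-|\theta|$ and $q'(0)=0$. The loss is $1-x\operatorname{sign}\theta$, and $h=-|\zeta|$. By (6),
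$$\Gamma(t)=(tw'(t))'=\frac2\pi\Big(\arcsin t+\frac t{\sqrt{1-t^2}}\Big).$$
This is about $0.70$ at $t=0.5$ and $2.03$ at $t=0.9$. So $\mathsf C$ is far from constant, although the loss is in the $q$-class.

Here $\mathsf V(m,n)=\mathbb P(\bar X_m\ne0)/(n-m)$. The probability of a tie is zero for odd $m$ and of order $m^{-1/2}$ for even $m$. When $\lceil n/2\rceil$ is large and odd, the next integer therefore has smaller variance. The last hypothesis of Theorem 4(b) cannot be dropped.

**Example 3 (the excluded case).** Take the same data with squared error loss, so that $K=\{0\}$. Then
$$\mathsf V(m,n)=\frac{2(m-1)}{m^3}+\frac4{m(n-m)} .$$
The limit of $n^2\mathsf V$ is $2/t^2+4/(t(1-t))$, which is smallest when $t^2+t=1$. Hence $m_1^{\rm opt}/n\to(\sqrt5-1)/2\approx0.618$. Even for squared error, the half split is not optimal for literally every distribution.

**Example 4 (the Donsker condition).** Let $\mathbb P(x=0)=1/2$ and $\mathbb P(x=i)=p_i\propto i^{-s}$ for $i\ge1$, where $s>1$. The label is a fair coin at $x=0$, and is $0$ elsewhere. Let $\mathcal F$ consist of the 0/1 losses of all classifiers. This class is Glivenko–Cantelli for every $s$. For $s>2$ it is Donsker, because $\sum_i\sqrt{p_i}<\infty$ (Dudley 1999, Sect. 7.3). In that range every ERM has $m_1^{\rm opt}/n\to1/2$.

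For $s<2$, consider an ERM that labels every unseen $i\ge1$ with the parity $b\in\{0,1\}$ of the sum of the training labels. Then $r_m=1/4+bM_m$, where $M_m$ is the mass of those unseen points, and $\mathbb P(b=1)\to1/2$.

Comparison with an integral gives $\mathbb EM_m=\sum_ip_i(1-p_i)^m\sim cm^{-\gamma}$, with $c>0$ and $\gamma=1-1/s<1/2$. The events that distinct points are unseen are negatively correlated, so $\operatorname{Var}M_m\le\sum_ip_i^2(1-p_i)^m\le1/m$. Therefore
$$\mathsf V(m,n)=\big(c^2/4+o(1)\big)m^{-2\gamma}+O\big(1/(n-m)\big).$$
For $t<t'<1$, the size $\lceil t'n\rceil$ eventually beats every size in $[n/2,tn]$. Thus $m_1^{\rm opt}/n\to1$, and "Donsker" cannot be weakened to "Glivenko–Cantelli" in Theorem 3.

## 6 Discussion and recommendations

The half split owes its optimality to two facts. For ERM, the risk of the fitted predictor fluctuates by $o(m^{-1/2})$, so additional training data bring no first-order gain. For every regular rule, enlarging the training fraction cannot lower the limiting covariance between splits.

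For the rules in Sections 4.2–4.4 and large samples, we recommend repeated half splits over larger training fractions. For a regular rule with $\alpha>\beta>0$, the single-split formula is only an upper bound on the optimal fraction, and (4) tells when repetition brings it down to $1/2$.

The constraint $m\ge n/2$ is inherited from AM, and it matters: when $\alpha=0$, $v_J$ is nondecreasing on all of $(0,1)$. Apart from Proposition 1 and Theorem 1(a), our results are asymptotic for a fixed distribution. They do not treat fixed designs or a dimension growing with $n$. When $\Gamma$ is constant and $J=\infty$, all fractions in $(0,1)$ tie at first order, and we do not determine the exact minimizer.

## Appendix A Two useful lemmas

Put $a_m=\sqrt m(r_m-\mathbb Er_m)$, and let $1_i$ denote the $i$th unit multi-index.

**Lemma 1.** *Suppose that $a_m^2+\|e_m\|^2$ is uniformly integrable and that*
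$$\big(a_m,e_m,(\mathbb G_mu_i)_i\big)\Rightarrow(a,\Psi,\xi),$$
*where $a\in\mathbb R$ and $\Psi\in\mathcal H$ are functions of $\xi$. Define $\psi_i(\nu)=\mathbb E[\langle\Psi,u_i\rangle H_\nu(\xi)]$ and*
$$\chi(\nu)=\mathbb E[aH_\nu(\xi)]+\sum_{i:\,\nu_i\ge1}\sqrt{\nu_i}\,\psi_i(\nu-1_i).$$
*Then the rule is regular, with $\alpha=\mathbb Ea^2$, $\beta=\mathbb E\|\Psi\|^2$ and $\Gamma(t)=\sum_{\nu\ne0}t^{|\nu|-1}\chi(\nu)^2$.*

*Proof.* Uniform integrability gives the values of $\alpha$ and $\beta$, and $\mathbb Ea=0$. Let $m/n\to t\in(0,1)$ and $T_S=\sqrt n(\hat\mu_S-\mathbb Er_m)$. Then $n\mathsf C=\mathbb ET_ST_{S'}$ for independent uniform sets $S,S'$.

*Polynomial approximation.* Let $A$ and $B_i$, $i\le d$, be the Hermite expansions of $a$ and $\langle\Psi,u_i\rangle$, truncated to degree at most $d$ in the coordinates with index at most $d$. Write $\xi_S=|S|^{-1/2}\sum_{l\in S}(u_i(Z_l))_{i\le d}$ and
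$$\tilde T_S=\sqrt{\tfrac nm}\,A(\xi_S)+\sqrt{\tfrac n{n-m}}\,B(\xi_S)\cdot\xi_{S^c}.$$
Taking $S=\{1,\dots,m\}$ and conditioning on $Z_S$, we obtain
$$\mathbb E(T_S-\tilde T_S)^2=\frac nm\,\mathbb E\big(a_m-A(\xi_S)\big)^2+\frac n{n-m}\,\mathbb E\Big\|e_m-\sum_iB_i(\xi_S)u_i\Big\|^2 .$$
The $u_i$ are bounded, so every moment of $\xi_S$ is bounded in $m$. The right side therefore converges to
$$\frac{\mathbb E(a-A)^2}{t}+\frac{\mathbb E\|\Psi-\sum_iB_iu_i\|^2}{1-t},\tag{8}$$
which tends to zero as $d\to\infty$.

*The covariance for fixed $d$.* We have $|S\cap S'|/n\to t^2$ in probability. Apply the central limit theorem to the four cells generated by $S$ and $S'$. Since all moments are bounded, $\mathbb E\tilde T_S\tilde T_{S'}\to\mathbb EYY'$, where
$$Y=\frac{A(\xi)}{\sqrt t}+\frac{B(\xi)\cdot\xi^\perp}{\sqrt{1-t}}$$
and $Y'$ is defined likewise from $(\xi',\xi'^\perp)$. Each pair consists of two independent standard normal vectors. Both pairs have the same total $W=\sqrt t\,\xi+\sqrt{1-t}\,\xi^\perp$, and $\operatorname{Cov}(\xi,\xi')=tI$. Hence $\xi-\sqrt tW$ and $\xi'-\sqrt tW$ are uncorrelated. It follows that $Y$ and $Y'$ are independent and identically distributed given $W$.

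For vectors $\lambda,\kappa$ and $\eta=\sqrt t\lambda+\sqrt{1-t}\kappa$,
$$\mathbb E\big[e^{\lambda\cdot\xi+\kappa\cdot\xi^\perp-(|\lambda|^2+|\kappa|^2)/2}\mid W\big]=e^{\eta\cdot W-|\eta|^2/2}.$$
Comparing the coefficients of $\lambda^\nu$ and of $\lambda^\nu\kappa_i$ gives
$$\mathbb E[H_\nu(\xi)\mid W]=t^{|\nu|/2}H_\nu(W),$$
$$\mathbb E[H_\nu(\xi)\xi_i^\perp\mid W]=t^{|\nu|/2}\sqrt{(1-t)(\nu_i+1)}\,H_{\nu+1_i}(W).$$
Thus $\mathbb EYY'=\mathbb E[\mathbb E(Y\mid W)^2]=\sum_{\nu\ne0}t^{|\nu|-1}\chi_d(\nu)^2$, where $\chi_d$ is $\chi$ computed from $(A,B)$.

*Removing the truncation.* By the Cauchy–Schwarz inequality,
$$\sum_{|\nu|=j}\Big(\sum_{i:\,\nu_i\ge1}\sqrt{\nu_i}\,\psi_i(\nu-1_i)\Big)^2\le j\sum_{|\nu|=j-1}\sum_i\psi_i(\nu)^2 .$$
Since $\sup_jjt^{j-1}<\infty$, the sum $\sum_{\nu\ne0}t^{|\nu|-1}\chi(\nu)^2$ is a continuous quadratic form of $(a,\Psi)$ in $L^2$. Let $d\to\infty$, using (8) and the boundedness of $\mathbb ET_S^2$. ∎

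**Lemma 2.** *Let $G$ be continuous on a nonempty compact set $K\subset\mathcal H$. Then $G$ has an almost surely unique minimizer $\Psi$ on $K$. For this $\Psi$ and $a=0$, Lemma 1 gives the series in (6). Moreover, $\Gamma$ is constant if and only if $K$ is a single point, and $\beta=0$ if and only if $K=\{0\}$.*

*Proof.* The minimum $h$ is square integrable by Fernique's theorem. Fix $i$. The process $G^{(i)}(v)=G(v)-\xi_i\langle v,u_i\rangle$ is independent of $\xi_i$. The function
$$h_i(s)=\min_{v\in K}\{G^{(i)}(v)+s\langle v,u_i\rangle\}$$
is concave and Lipschitz, so it is almost surely differentiable at $s=\xi_i$. Every minimizer $v$ of $G$ supplies an affine majorant of $h_i$ that touches it at $\xi_i$. Hence $\langle v,u_i\rangle=h_i'(\xi_i)$. This determines all coordinates of $v$ and proves uniqueness.

Gaussian integration by parts gives $\psi_i(\nu-1_i)=\sqrt{\nu_i}\,\mathbb E[hH_\nu]$. Therefore $\chi(\nu)=|\nu|\,\mathbb E[hH_\nu]$, and Parseval's identity gives $\beta=\sum_jjw_j$.

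If $\Gamma$ is constant, then $w_j=0$ for $j\ge2$, so $\Psi$ equals a constant $v_0$. For each $v\in K$, the centered normal variable $G(v)-G(v_0)$ is then nonnegative, which forces $v=v_0$. If $\beta=0$, the same argument applies with $v_0=0$. The converses are immediate. ∎

## Appendix B Proofs

### Proof of Theorem 3

Write $f^\circ=f-Pf$, $N_m=\sup_{\mathcal F}|\mathbb G_mf|$ and
$$\omega_m(\delta)=\sup\{|\mathbb G_m(f-g)|:f,g\in\mathcal F,\ \|f^\circ-g^\circ\|<\delta\}.$$
We use the following standard consequences of the Donsker property (van der Vaart and Wellner 1996, Ch. 2.1). The closure $T$ of $\{f^\circ:f\in\mathcal F\}$ in $\mathcal H$ is compact, and $G$ has a continuous version on $T$. The sequence $N_m$ is tight. For every $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\limsup_m\mathbb P(\omega_m(\delta)>\varepsilon)=0.\tag{9}$$
In particular, $K$ is a nonempty closed subset of $T$.

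*Step 1: $N_m^2$ is uniformly integrable.* Following Yurinskii (1974), write $N_m-\mathbb EN_m=\sum_id_i$ as a Doob martingale. Its differences satisfy $|d_i|\le(F(Z_i)+PF)/\sqrt m$. Split $d_i$ according to whether $F(Z_i)\le M$, and center both parts given the past.

The first parts are bounded by $2(M+PF)/\sqrt m$. By Azuma's inequality, their sum has a fourth moment bounded in $m$. The sum of the second parts has second moment at most $P[(F+PF)^2\mathbf 1\{F>M\}]$, which is small for large $M$. Thus $(N_m-\mathbb EN_m)^2$ is uniformly integrable. Tightness of $N_m$ then bounds $\mathbb EN_m$, and the claim follows.

*Step 2: the excess risk.* Put $\Delta_m=\sqrt m(r_m-R^*)\ge0$ and $\gamma_m=\mathbb G_m\hat f_m$. For every $f\in\mathcal F$,
$$\Delta_m+\gamma_m\le\sqrt m(Pf-R^*)+\mathbb G_mf+\sqrt m\,\eta_m .$$
Hence $\Delta_m\le2N_m+\sqrt m\eta_m$. So $\Delta_m^2$ is uniformly integrable, and $r_m\to R^*$ in probability. Compactness of $T$ and the definition of $K$ now give $\operatorname{dist}(e_m,K)\to0$ in probability.

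For fixed $v\in K$, choose $f_l$ with $Pf_l\to R^*$ and $f_l^\circ\to v$ both in $L^2$ and almost everywhere. Passing to the limit in $l$ gives, almost surely,
$$\Delta_m+\gamma_m\le\mathbb G_mv+\sqrt m\,\eta_m,\tag{10}$$
$$\|e_m-v\|<\delta\ \Longrightarrow\ |\gamma_m-\mathbb G_mv|\le\omega_m(\delta).\tag{11}$$
Apply these to a finite $\delta/2$-net of $K$. With probability tending to one, $\Delta_m\le\omega_m(\delta)+\sqrt m\eta_m$. By (9) and uniform integrability,
$$m\,\mathbb E(r_m-R^*)^2\to0.\tag{12}$$

*Step 3: the limit of $e_m$.* Let $(v_l)$ be dense in $K$. The sequence $\big(e_m,\gamma_m,(\mathbb G_mu_i)_i,(\mathbb G_mv_l)_l\big)$ is tight. Let $\big(e,\gamma,\xi,(G(v_l))_l\big)$ be a subsequential limit. Then $e\in K$. By (10), $\gamma\le G(v_l)$ for every $l$, so $\gamma\le h$.

The condition that $\|e-v_l\|<\delta$ and $|\gamma-G(v_l)|>\varepsilon$ for some $l$ defines an open set. By continuity of $G$, it holds whenever $|\gamma-G(e)|>\varepsilon$. The portmanteau theorem and (11) give
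$$\mathbb P(|\gamma-G(e)|>\varepsilon)\le\limsup_m\mathbb P(\omega_m(\delta)>\varepsilon).$$
Letting $\delta\downarrow0$ shows that $G(e)=\gamma\le h$. By Lemma 2, $e=\Psi$. Since $\|e_m\|$ is bounded and (12) holds, Lemma 1 applies with $a=0$.

*Step 4: conclusion.* Lemmas 1 and 2 give (6) and the criterion for constant $\Gamma$. Since $\beta>0$, some $w_j$ with $j\ge1$ is positive, so $\Gamma(1/2)>0$. Since $\mathsf V_J\ge\mathsf C$, Theorem 2 gives $\min_mn\mathsf V_J\ge\Gamma(1/2)-o(1)$ uniformly in $J$. Relation (7) and the claims about minimizers now follow from Theorem 2.

For either target, the root mean squared error differs from $\sqrt{\mathsf V_J}$ by at most $\|\mathbb Er_m-r_n\|_{L^2}$. By (12), this is $o(n^{-1/2})$ uniformly in $m\ge n/2$. The ratio of mean squared error to variance therefore tends to one, uniformly in $m$ and $J$. ∎

### Proof of Theorem 4

Translate so that $\mu=0$, and set
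$$\varphi(\theta)=q(0)+q'(0)\theta-q(\theta),\qquad g(\theta)=q'(0)-q'(\theta),$$
$$Q(\theta)=\theta g(\theta),\qquad D(\theta)=Q(\theta)-\varphi(\theta)=\int_0^\theta(g(\theta)-g(s))\,ds .$$
The function $g$ is nondecreasing with $g(0)=0$. The functions $\varphi$, $D$ and $Q=\varphi+D$ are nonnegative, and nondecreasing in $|\theta|$ on each side of zero. Since $g$ has one-sided limits, $D(\theta)=o(|\theta|)$ at zero. With $R^*=\mathbb E\varphi(X)$,
$$r_m=R^*+D(\bar X_m),\qquad e_m(x)=\varphi(x)-R^*-g(\bar X_m)x.\tag{13}$$
Fix $\delta>0$ with $[-\delta,\delta]$ inside the interior of the domain of $q$.

**(a)** We have ${}^qL(x',x)+{}^qL(x,x')=(x-x')(g(x)-g(x'))$. By Fubini's theorem, this is square integrable in $x$ for some $x'<0$ and for some $x'>0$. It dominates $Q(x)$ when $x$ and $x'$ have opposite signs. Hence $\mathbb EQ(X)^2<\infty$. Since $Q(\bar X_m)\le\max_iQ(X_i)$, the loss is square integrable for every $m$.

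We claim that
$$m\,\mathbb E\big[Q(\bar X_m)^2;\ |\bar X_m|>\delta\big]\to0.\tag{14}$$
Consider the event $\bar X_m>\delta$; the other side is symmetric. If $X^*=\max_iX_i$, monotonicity of $g$ gives $Q(\bar X_m)\le Q(X^*)\bar X_m/X^*$. With $U_m=m\bar X_m/X_1$, this side of (14) is therefore at most
$$\mathbb E\big[Q(X_1)^2U_m^2;\ X_1=X^*,\ \bar X_m>\delta\big].\tag{15}$$

Condition on $X_1=x>\delta$, and put $c=\min\{1,\delta^2/(2\sigma^2)\}$. From $e^y\mathbf 1\{y\le1\}\le1+y+y^2$ we get $\mathbb E[e^{cX/x};X\le x]\le1+c^2\sigma^2/x^2$. For $u\ge m\delta/x$ we have $m/x^2\le u/\delta^2$, so Markov's inequality gives
$$\mathbb P(U_m>u,\ X^*=x\mid X_1=x)\le e^{-c(u-1)+mc^2\sigma^2/x^2}\le e^{1-cu/2}.$$
On the event in (15), $U_m>m\delta/x$. The conditional expectation of $U_m^2$ times the indicator of that event is thus bounded uniformly in $m$ and $x$. It tends to zero for each fixed $x$. Dominated convergence proves (14).

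On $[-\delta,\delta]$, the ratio $D(\theta)/|\theta|$ is bounded and tends to zero at the origin. Also $m\bar X_m^2$ is uniformly integrable. With (14), this gives (12).

The function $g$ is bounded on $[-\delta,\delta]$, and $|g|\le Q/\delta$ elsewhere. So (14) makes $\|e_m\|^2$ uniformly integrable. By (13) and the central limit theorem, $e_m$ converges jointly with $(\mathbb G_mu_i)_i$ to the variable that equals $v_+$ when $G(x)>0$ and $v_-$ when $G(x)<0$. Since $g(0+)\ge g(0-)$, this variable minimizes $G$ on $\{v_-,v_+\}$. The excluded case is exactly $K=\{0\}$. Step 4 of the preceding proof now applies.

**(b)** Write $\nabla y_m=y_{m+1}-y_m$. It suffices to prove
$$\nabla\operatorname{Var}(r_m)=o(m^{-2}),\qquad\nabla\beta_m=o(m^{-1}).\tag{16}$$
Indeed, let $n_2=n-m$, with $2\le n_2\le m$. Then (1) and (16) give, uniformly,
$$n_2(n_2-1)\{\mathsf V(m+1,n)-\mathsf V(m,n)\}=n_2(n_2-1)\nabla\operatorname{Var}(r_m)+n_2\nabla\beta_m+\beta_m\to\beta>0 .$$

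The moment condition makes $|\sqrt m\bar X_m|^{2p}$ uniformly integrable, by convergence of moments in the central limit theorem (von Bahr 1965). Hence $\mathbb E[|\bar X_m|^{2p};|\bar X_m|>\delta]=o(m^{-2})$. Replace $g$ and $D$ outside $[-\delta,\delta]$ by their values at the nearer endpoint. By the growth condition, this changes the expectations of $g,g^2,D,D^2$ at $\bar X_m$ by $o(m^{-2})$. By (13), $\beta_m$ is a fixed affine combination of $\mathbb Eg(\bar X_m)$ and $\mathbb Eg(\bar X_m)^2$. We may therefore work with the bounded functions.

*Suppose $q'''(0)$ exists.* Then $g(\theta)=g_1\theta+g_2\theta^2+o(\theta^2)$ and $D(\theta)=g_1\theta^2/2+o(\theta^2)$. Use $\mathbb E\bar X_m=0$ and the uniform integrability of $m^2\bar X_m^4$. For some constants $k_1,k_2$, we obtain
$$\operatorname{Var}(r_m)=k_1m^{-2}+o(m^{-2}),\qquad\beta_m=\beta+k_2m^{-1}+o(m^{-1}).$$
These imply (16).

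*Suppose Cramér's condition holds.* We use Osipov's nonuniform Edgeworth expansion (Petrov 1975, Ch. VI, §3). Under Cramér's condition and $\mathbb EX^4<\infty$, there are polynomials $\kappa_1,\kappa_2$ such that
$$\sup_z(1+|z|)^4\Big|\mathbb P\Big(\frac{\sqrt m\bar X_m}\sigma\le z\Big)-\Phi(z)-\Phi'(z)\Big(\frac{\kappa_1(z)}{\sqrt m}+\frac{\kappa_2(z)}m\Big)\Big|=o(m^{-1}),$$
where $\Phi$ is the standard normal distribution function. Substitute $z=\theta\sqrt m/\sigma$ and differentiate the explicit terms with respect to $m$. For any open or closed half-line $I_\theta$ with endpoint $\theta$, this gives, uniformly in $\theta$,
$$m\,|\nabla\mathbb P(\bar X_m\in I_\theta)|\le\frac{M_1\min\{|z|,1\}+o(1)}{(1+|z|)^4}.\tag{17}$$
The right side is bounded, and it tends to zero for every fixed $\theta$, including $\theta=0$.

Let $y$ be one of $|g|,g^2,D,D^2$, multiplied by the indicator of one side of zero. Each nonempty set $\{y>s\}$, $s>0$, is a half-line; call its endpoint $\theta_s$. Put $|\theta_s|=\infty$ if the set is empty. Since $\mathbb Ey(\bar X_m)=\int_0^{\sup y}\mathbb P(y(\bar X_m)>s)\,ds$, bounded convergence and (17) give $\nabla\mathbb Ey(\bar X_m)=o(m^{-1})$. This proves the second half of (16).

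Now let $y$ come from $D^k$, with $k=1$ or $2$. Then $|\theta_s|/s^{1/k}$ is bounded away from zero, and tends to infinity as $s\downarrow0$. By (17),
$$m\,|\nabla\mathbb Ey(\bar X_m)|\le M_2\int_0^\infty(1+\sqrt m|\theta_s|)^{-4}\,ds=o(m^{-k/2}).$$
The last step uses the substitution $s=m^{-k/2}s'$ and dominated convergence. Thus $\nabla\mathbb ED(\bar X_m)^2=o(m^{-2})$ and $\nabla\mathbb ED(\bar X_m)=o(m^{-3/2})$. By (12), $\mathbb ED(\bar X_m)=o(m^{-1/2})$. Together these prove the first half of (16). ∎

### Proof of Proposition 2

Let $s(x,y)=x(y-\Lambda(x^T\theta_0))$ be the score, and let $\mathcal I$ be its covariance matrix, which is nonsingular. Choose $M$ so that $\mathbb E[xx^T;\|x\|\le M]$ is nonsingular. By Hoeffding's inequality, there are $\lambda>0$ and events $E_m$ of exponentially small probability with the following property. Outside $E_m$, the average negative log-likelihood has Hessian at least $\lambda I$ on the unit ball around $\theta_0$. Convexity then gives
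$$d_m:=\min\{1,\|\hat\theta_m-\theta_0\|\}\le2\|P_ms\|/\lambda+\mathbf 1_{E_m}.$$
Hence $md_m^2$ is uniformly integrable.

The Hessian terms are dominated by $\|x\|^2$, so they obey a uniform law of large numbers near $\theta_0$. Expanding the score equation yields
$$\zeta_m:=\sqrt m(\hat\theta_m-\theta_0)=\mathcal I^{-1}\mathbb G_ms+o_P(1).$$

If $\|\theta-\theta_0\|=d$, the classifiers defined by $\theta$ and $\theta_0$ can disagree only where $|x^T\theta_0|\le d\|x\|$. Since $|2\Lambda(u)-1|\le|u|/2$, the excess risk of $\theta$ is at most
$$\tfrac d2\,\mathbb E\big[\|x\|;\ 0<|x^T\theta_0|\le d\|x\|\big].$$
This is $O(d)$ for all $d$ and $o(d)$ as $d\to0$. The excess risk is also at most one. Uniform integrability of $md_m^2$ now gives (12). In particular, $\beta_m=\mathbb E[r_m(1-r_m)]\to R^*(1-R^*)$, and $0<R^*\le1/2$.

On $\{x^T\theta_0\ne0\}$, the fitted classifier converges to the Bayes classifier in $L^2(P)$, in probability. On $\{x^T\theta_0=0\}$, it equals $\mathbf 1\{x^T\zeta_m\ge0\}$. The map $\zeta\mapsto\mathbf 1\{x^T\zeta\ge0\}\in L^2(P)$ is continuous at every $\zeta$ with $P(x\ne0,\ x^T\zeta=0)=0$. By Fubini's theorem, this holds for Lebesgue almost every $\zeta$.

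The limit of $\zeta_m$ is a nondegenerate normal vector and a function of $\xi$. The continuous mapping theorem therefore verifies the hypothesis of Lemma 1 with $a=0$. Theorem 2 completes the proof. ∎
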